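\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{exm}{Example}

\newcommand{\ed}{\mathbb{E}_{\delta}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}

\title{A Short Proof of the Two-Action Decomposition\\ for a Class of Sequential Testing Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker learns about a binary parameter through a diffusion and must decide when to stop and take one of finitely many actions. Araman and Caldentey showed that her value function is the pointwise maximum of the value functions of the two-action subproblems, and that this maximum is continuously differentiable, with a second derivative outside a finite set. We give a short proof of both claims from It\^o's formula and the intermediate value theorem. For each belief, we find a harmonic function that lies above the payoff and touches it on both sides of that belief. The two contact points select the two actions, and the same function gives the smoothness. The proof uses no variational inequalities, no solution of the two-action problem and no general theory of optimal stopping. It allows rewards of arbitrary sign.

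\vspace{0.1cm}
\noindent{\em Keywords:} Sequential testing, optimal stopping, harmonic majorants, smooth pasting
\end{abstract}

\section{Introduction}

A decision maker (DM) has $n$ actions, whose rewards depend on which of two hypotheses is true. She may experiment before acting, but her reward is discounted while she waits. A seller who collects customers' votes before choosing a product to launch is a typical example. \citet{AC} study this problem when experiments are frequent and individually weak, so that the DM's belief evolves as a diffusion. Their main theorem on the resulting stopping problem (Theorem~2 in arXiv:2102.07030, whose numbering we follow) reduces the $n$-action problem to its two-action subproblems and establishes the smoothness of the value function.

Their proof has four stages: (i) a verification theorem for quasi-variational inequalities, (ii) a shooting argument that solves the two-action free boundary problem, (iii) a count of the crossings of these solutions, used to check the inequalities for their maximum, and (iv) a case analysis to exclude corners in that maximum.

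We replace all four stages with one construction. Given a belief $x$, we tilt a harmonic function lying above the payoff until it touches the payoff at points $a\le x\le b$. No policy earns more than this function, and waiting until the belief leaves $(a,b)$ earns exactly as much. The theorem then follows from three observations. First, an interval has two endpoints, so this policy needs only two actions. Second, harmonic functions are convex, so every interval on which waiting is strictly better contains one of the finitely many kinks of the payoff. Third, wherever stopping is optimal, the value function is squeezed between a line and a harmonic function, so it is differentiable.

\section{Related Literature}

The argument draws on two lines of work on stopping one-dimensional diffusions. The closest is the method of \citet{BL97,BL01}, who maximize the ratio of the payoff to a harmonic function. The martingale argument in Lemma~\ref{lem:value} is theirs, as is the idea in Lemma~\ref{lem:exist} of equating the maxima on the two sides of the starting point. It is also known that the value function is the infimum of the harmonic majorants of the payoff (\citealp{HS10}, \citealp{CI11}, \citealp{LZ13}). The coordinates in which harmonic functions become straight lines are a variant of those of \citet{DK03}. The ratio method usually treats one-sided, two-sided and immediate stopping separately. Our normalization covers all three with one equation on a compact interval.

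The second line concerns the regularity of the value function and the shape of the continuation region. General smooth-pasting theorems appear in \citet{DK03}, \citet{LZ13} and \citet{SS15}. We use a squeezing argument instead, which is familiar from envelope theorems (\citealp{BS79}, \citealp{CS20}). \citet{DMV06} show, in an investment model, that it pays to wait at a kink of the payoff. \citet{CM19} bound the number of continuation intervals by the number of intervals on which the payoff is strictly subharmonic, and our count of kinks is an elementary analogue of that bound.

We know of no written proof of the theorem other than the original. One could be assembled from general results on the optimality of the first entry into the stopping region, harmonicity in the continuation region and smooth pasting (see, e.g., \citealp{DK03}), but the work would then lie in those results. Our contribution is to combine the classical ideas above into a proof that needs none of them. It does not invoke the dynamic programming principle or the strong Markov property, and it assumes nothing about the continuity or convexity of the value function.

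Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:stopping} states two lemmas, the theorem and some consequences. Section~\ref{sec:example} solves an example and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Model Description}\label{sec:model}

\subsection{The Belief Process}

Fix a volatility $\sigma>0$ and a discount rate $r>0$. The DM's belief is the $[0,1]$-valued solution of
\begin{equation}\label{eq:sde}
\D\delta_t=\sigma\,\delta_t\,(1-\delta_t)\,\D W_t,\qquad \delta_0=\delta,
\end{equation}
where $W$ is a Wiener process. Each of $\delta_t$ and $1-\delta_t$ equals its initial value times a stochastic exponential. Hence the belief is constant if $\delta\in\{0,1\}$, and otherwise it stays in $(0,1)$ at all finite times.

\subsection{The Optimization Problem}

The action set is $\mathscr{A}=\{1,\dots,n\}$ with $n\ge2$. The expected reward $\cR_i(\delta)$ of action $i$ is an arbitrary affine function of the belief. The value functions of the full problem and of its two-action subproblems are
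\[
\cG(\delta):=\sup_\tau\ed\Big[e^{-r\tau}\max_{k\in\mathscr{A}}\cR_k(\delta_\tau)\Big],\qquad
\cG_{ij}(\delta):=\sup_\tau\ed\Big[e^{-r\tau}\max_{k\in\{i,j\}}\cR_k(\delta_\tau)\Big],
\]
where $\tau$ ranges over stopping times. We set $V:=\max_{i\ne j}\cG_{ij}$.

Discounted quantities are taken to be zero on $\{\tau=\infty\}$. Allowing only finite stopping times gives the same suprema, by bounded convergence along $\tau\wedge t$. The DM can avoid a negative reward by replacing $\tau$ with $\infty$ on the event that the reward at $\tau$ is negative. Thus $\cG$ and $\cG_{ij}$ are also the value functions for the payoffs
\[
G:=\max\{0,\cR_1,\dots,\cR_n\}\qquad\text{and}\qquad G_{ij}:=\max\{0,\cR_i,\cR_j\},
\]
which we use from now on. The function $G$ is piecewise affine, with at most $n$ kinks in $(0,1)$. Directly from the definitions,
\begin{equation}\label{eq:order}
G\le V\le\cG\quad\text{on }[0,1],\qquad\text{with equalities at $0$ and $1$.}
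\end{equation}

\section{Optimal Stopping of Experimentation}\label{sec:stopping}

\subsection{Harmonic Majorants}

Let $\gamma>1$ solve $\gamma(\gamma-1)=2r/\sigma^2$, and put
\[
\varphi(\delta):=(1-\delta)^{\gamma}\,\delta^{1-\gamma},\qquad \psi(\delta):=\delta^{\gamma}\,(1-\delta)^{1-\gamma}.
\]
We call $h=A\varphi+B\psi$ {\em harmonic} if $A,B\ge0$. Differentiation gives
\begin{equation}\label{eq:ode}
\tfrac12\,\sigma^2\delta^2(1-\delta)^2\,h''(\delta)=r\,h(\delta),\qquad 0<\delta<1,
\end{equation}
so $h$ is convex. We define $h(0)$ and $h(1)$ as limits. If $A>0$, then $h(0)=\infty$. If $A=0$, then $h(0)=0$ and, since $\gamma>1$, $h$ is continuously differentiable up to $0$. The same holds at $1$ with $B$ in place of $A$. In particular, $h$ is continuously differentiable on every closed interval on which it is finite.

\begin{definition}{\rm (Bracket)}
A bracket at $x\in(0,1)$ is a triple $(h,a,b)$, with $h$ harmonic and $0\le a\le x\le b\le1$, such that
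\[
h\ge G\ \text{ on }[0,1],\qquad h(a)=G(a),\qquad h(b)=G(b).
\]
\end{definition}

The definition allows $a=x$ or $b=x$, which corresponds to stopping at once. It also allows $a=0$ or $b=1$, which corresponds to a threshold that is never reached. A bracket solves the DM's problem between its contact points.

\begin{lem}\label{lem:value}
If $(h,a,b)$ is a bracket, then $\cG\le h$ on $[0,1]$ and $\cG=V=h$ on $[a,b]$.
\end{lem}

To find a bracket, plot $G/(\varphi+\psi)$ against $\psi/(\varphi+\psi)$. This is a continuous curve over $[0,1]$, and harmonic functions are straight lines in these coordinates. A steeply rising line resting on the curve touches it to the left of $x$, and a steeply falling one touches it to the right. Some intermediate slope does both.

\begin{lem}\label{lem:exist}
There is a bracket at every $x\in(0,1)$.
\end{lem}

\subsection{The Two-Action Decomposition}

Let $\widehat{\cC}^2$ be the set of continuously differentiable functions on $[0,1]$ that have a second derivative outside a finite set, and let $\cC:=\{\delta:\cG(\delta)>G(\delta)\}$ be the continuation region. The first sentence of the next result is Theorem~2 of \citet{AC}.

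\begin{theorem}\label{thm:main}
We have $\cG=V=\max_{i\neq j}\cG_{ij}$ on $[0,1]$, and this function belongs to $\widehat{\cC}^2$. Moreover, $\cC$ is a finite union of disjoint open intervals, each of which contains a kink of $G$.
\end{theorem}

\subsection{Some Consequences}

The results in this subsection are not needed for the theorem. The first says that it is enough to find a bracket at each kink.

\begin{Cor}\label{cor:kinks}
For each kink $z$ of $G$, choose any bracket $(h_z,a_z,b_z)$ at $z$. Then $\cG=h_z$ on $[a_z,b_z]$, and $\cG=G$ outside the union of these intervals.
\end{Cor}

The proof of Lemma~\ref{lem:exist} obtains a bracket from a root of one scalar equation. So at most $n$ such equations determine $\cG$, and the pairs of actions need not be enumerated. For a single kink we recover the closed form in Proposition~5 of \citet{AC}.

\begin{Cor}\label{cor:two}{\rm (Two Actions)}
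Suppose $G$ has exactly one kink $z$ and $G(0),G(1)>0$. There exist $A,B>0$ and $0<a<z<b<1$ such that $h=A\varphi+B\psi$ satisfies $h=G$ and $h'=G'$ at $a$ and $b$. For any such constants, $\cG=h$ on $[a,b]$ and $\cG=G$ elsewhere.
\end{Cor}

In the diffusion model, the choice of experiment determines the volatility. Brackets also show, without a time change, that the most volatile experiment is optimal (compare Corollary~1 of \citealp{AC}).

\begin{Cor}\label{cor:vol}{\rm (Maximum Volatility)}
Replace $\sigma$ in \eqref{eq:sde} by any progressively measurable process $\sigma_t\in[0,\sigma]$. Then no stopping time earns more than $\cG(\delta)$, the value under constant volatility $\sigma$.
\end{Cor}

\section{Illustrative Example}\label{sec:example}

The two actions selected by a bracket need not be adjacent pieces of $G$.

\begin{exm}
Let $r=\sigma^2$, so that $\gamma=2$, and take $\cR_1(\delta)=15-27\delta$, $\cR_2(\delta)=3$ and $\cR_3(\delta)=27\delta-12$. The kinks of $G$ are $4/9$ and $5/9$. The convex function
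\[
h(\delta)=4\big(\varphi(\delta)+\psi(\delta)\big)=\frac{4}{\delta(1-\delta)}-12
\]
is tangent to $\cR_1$ at $1/3$ and to $\cR_3$ at $2/3$, and $h\ge4>\cR_2$. Hence $(h,1/3,2/3)$ is a bracket at both kinks. By Corollary~\ref{cor:kinks}, $\cG=h$ on $[1/3,2/3]$ and $\cG=G$ elsewhere. Action 2 is the best immediate choice on $(4/9,5/9)$, yet the DM never takes it.~$\Diamond$
\end{exm}

\section{Conclusion}\label{sec:conclusion}

A harmonic majorant with a contact point on each side of the current belief gives both the two-action decomposition and the smoothness of the value function. The decomposition comes from the fact that a continuous one-dimensional process can leave an interval at only two points. The affine form of the rewards is needed only for the regularity. We have taken the diffusion \eqref{eq:sde} as given. Its derivation as a limit of discrete experiments is a separate result of \citet{AC}, which we have not revisited.

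\appendix
\section{Appendix: Proofs}

{\sc Proof of Lemma~\ref{lem:value}:} At $0$ and $1$ the claims follow from \eqref{eq:order}, so let $\delta\in(0,1)$. By It\^o's formula and \eqref{eq:ode}, $M_t:=e^{-rt}h(\delta_t)$ is a nonnegative local martingale, and hence a supermartingale. For every stopping time $\tau$,
\[
\ed\big[e^{-r\tau}G(\delta_\tau)\big]\le\ed\big[e^{-r\tau}h(\delta_\tau)\big]\le h(\delta).
\]
Thus $\cG(\delta)\le h(\delta)$.

Now suppose also that $\delta\in[a,b]$, and let $\tau:=\inf\{t\ge0:\delta_t\notin(a,b)\}$. Since $h$ is bounded on $[a,b]$, $M_{t\wedge\tau}$ is a bounded martingale, and it tends to $0$ on $\{\tau=\infty\}$. Choose a pair $\{i,j\}$ that contains a best action at $a$ and a best action at $b$. Then $G_{ij}=G=h$ at both points, so
\[
h(\delta)=\ed\big[e^{-r\tau}h(\delta_\tau)\big]=\ed\big[e^{-r\tau}G_{ij}(\delta_\tau)\big]\le V(\delta)\le\cG(\delta)\le h(\delta).\qquad\Box
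\]

\vspace{0.3cm}
{\sc Proof of Lemma~\ref{lem:exist}:} The functions $g:=G/(\varphi+\psi)$ and $s:=\psi/(\varphi+\psi)$ extend continuously to $[0,1]$, with $g(0)=g(1)=0$. Since $\psi/\varphi=(\delta/(1-\delta))^{2\gamma-1}$, the function $s$ increases strictly from $0$ to $1$. For $m\in\mathbb{R}$, put
\[
f_m:=g-m\,\big(s-s(x)\big),\qquad D(m):=\max_{[0,x]}f_m-\max_{[x,1]}f_m.
\]
For $m\ge0$, we have $f_m(0)=m\,s(x)$ and $f_m\le\max g$ on $[x,1]$. For $m\le0$, we have $f_m(1)=|m|\,(1-s(x))$ and $f_m\le\max g$ on $[0,x]$. So the continuous function $D$ tends to $\pm\infty$ as $m\to\pm\infty$, and it has a root $m$.

For this $m$, the function $f_m$ attains its maximum $c$ over $[0,1]$ at some $a\le x$ and at some $b\ge x$. With $A:=c-m\,s(x)$ and $B:=A+m$, this reads
\[
g\le A\,(1-s)+B\,s\quad\text{on }[0,1],\qquad\text{with equality at $a$ and $b$.}
\]
Evaluating at $0$ and $1$ gives $A,B\ge0$. Multiplying by $\varphi+\psi$ gives $G\le h:=A\varphi+B\psi$ on $(0,1)$, and hence on $[0,1]$. If $a>0$, it also gives $h(a)=G(a)$. If $a=0$, then $A=g(0)=0$, so $0\le G(0)\le h(0)=0$. The point $b$ is treated in the same way.~$\Box$

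\vspace{0.3cm}
{\sc Proof of Theorem~\ref{thm:main}:} The two lemmas give $\cG=V$ on $(0,1)$, and \eqref{eq:order} gives it at $0$ and $1$.

For the regularity, fix $x\in(0,1)$ and a bracket $(h,a,b)$ at $x$.

Suppose $x\notin\cC$. Let $\ell$ be one of $0,\cR_1,\dots,\cR_n$ with $\ell(x)=G(x)$. By Lemma~\ref{lem:value}, $\ell\le\cG\le h$, with equalities at $x$. As $h-\ell$ has a minimum at $x$, the two bounds have the same derivative there. So $\cG$ is differentiable at $x$.

Suppose $x\in\cC$, so that $h(x)>G(x)$. Replacing $a$ and $b$ by the zeros of $h-G$ nearest to $x$ on each side, we may assume $h>G$ on $(a,b)$. Since $\cG=h$ on $[a,b]$, the function $\cG$ is again differentiable at $x$, and $(a,b)$ is the connected component of $\cC$ containing $x$. This interval contains a kink of $G$. Otherwise $G$ would be the chord of the convex function $h$ over $[a,b]$, which would give $h(x)\le G(x)$.

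Hence $\cC$ has finitely many components. Their endpoints and the kinks of $G$ cut $[0,1]$ into finitely many closed intervals, on each of which $\cG$ is affine or equals a harmonic function that is finite there. So $\cG$ is continuously differentiable on each closed piece and twice differentiable in its interior. The one-sided derivatives agree at the cuts, because $\cG$ is differentiable throughout $(0,1)$. Therefore $\cG\in\widehat{\cC}^2$.~$\Box$

\vspace{0.3cm}
{\sc Proof of Corollary~\ref{cor:kinks}:} By Lemma~\ref{lem:value}, $\cG=h_z$ on $[a_z,b_z]$, and in particular $a_z,b_z\notin\cC$. Each component of $\cC$ contains some kink $z$, and therefore lies in $(a_z,b_z)$.~$\Box$

\vspace{0.3cm}
{\sc Proof of Corollary~\ref{cor:two}:} Take a bracket $(h,a,b)$ at $z$. Since $h(0)\ge G(0)>0$, we have $A>0$, so $h(0)=\infty$ and $a>0$. Likewise $B>0$ and $b<1$. If $h(z)=G(z)$, then $h$ would be tangent at $z$ to two lines with different slopes. Hence $a<z<b$, and $h'=G'$ at $a$ and $b$ because these points minimize $h-G$.

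Conversely, any $h$ as in the statement is convex and tangent to both pieces of $G$, so $h\ge G$. Then $(h,a,b)$ is a bracket at $z$, and Corollary~\ref{cor:kinks} applies.~$\Box$

\vspace{0.3cm}
{\sc Proof of Corollary~\ref{cor:vol}:} The claim is clear for $\delta\in\{0,1\}$. Otherwise the belief stays in $(0,1)$ as before, and we take a bracket $(h,a,b)$ at $\delta$. By It\^o's formula and \eqref{eq:ode}, the nonnegative process $e^{-rt}h(\delta_t)$ has drift $r\,e^{-rt}\,(\sigma_t^2/\sigma^2-1)\,h(\delta_t)\le0$, so it is a supermartingale. Since $G\le h$, every stopping time earns at most $h(\delta)=\cG(\delta)$.~$\Box$

\end{document}
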